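# Simulated Annealing under Unknown Noise: Exact Conversion to Normal Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Much of the theory of Simulated Annealing for noisy cost functions assumes normal noise of known variance. We show that this assumption can be enforced exactly. Suppose a value $\theta$ is observed with independent noise whose distribution is unknown, centred and sub-Gaussian with known parameter $\sigma$. We construct a sequential procedure whose output is exactly $\mathcal N(\theta,\sigma^2/n)$. For each $\varepsilon>0$ and large $n$, it uses at most $(1+\varepsilon)n$ observations on average, outside an event of probability at most $e^{-cn}$. Such an event is unavoidable in general, but it is not needed for symmetric noise. For every weakly closed class of symmetric distributions that is stable under increasing peakedness, we decide whether conversion is possible and find its optimal asymptotic cost. As a consequence, annealing with Barker's acceptance rule can be run under sub-Gaussian noise with exactly its undisturbed law. We count observations only, not arithmetic operations.

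**Key words:** Simulated Annealing, stochastic optimization, noisy cost functions, peakedness, exact simulation.

## 1 Introduction

Simulated Annealing (Kirkpatrick, Gelatt and Vecchi [15]) minimizes a function $f$ on a finite set $S$ by a random walk. In step $k$, a neighbor $j\in S_i$ of the current solution $i$ is proposed. It is accepted with a probability that depends on $\theta=f(j)-f(i)$ and on a temperature $c_k$. In stochastic optimization, $\theta$ is not available. One can only draw independent observations

$$X_l=\theta+\epsilon_l\qquad(l=1,2,\ldots),$$

where the distribution of the noise $\epsilon_l$ is unknown and may depend on $i$ and $j$.

Gutjahr and Pflug [11] proved convergence to global optimizers for normal noise with standard error $O(k^{-\gamma})$, $\gamma>1$. With averaging, this takes more than $k^2$ observations in step $k$. They asked whether normality matters, and extended their theorem to symmetric noise that is more peaked than a normal distribution. They left finite-time results open.

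We treat the question of normality for all algorithms at once, by changing the observations. A *$\tau$-converter* for a class $\mathcal P$ of noise distributions is a randomized sequential procedure with the following property. For every $\theta\in\mathbb R$ and every noise distribution in $\mathcal P$, it stops after an almost surely finite number $N$ of observations and returns a variable $Y$ that is *exactly* $\mathcal N(\theta,\tau^2)$.

Take $\tau^2=\sigma^2/n$, and add to $Y$ the residuals $Z_l-\bar Z$ of $n$ simulated $\mathcal N(0,\sigma^2)$ variables. This gives $n$ independent $\mathcal N(\theta,\sigma^2)$ observations. Any method designed for normal noise can be fed with them, and its guarantees then hold without an error term.

Let $\mathcal G_\sigma$ be the class of distributions $P$ with $\int e^{sx}dP\le e^{\sigma^2s^2/2}$ for all real $s$. They have mean zero, but they need not be symmetric, bounded or absolutely continuous. We prove the following.

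- For $\mathcal G_\sigma$, the $n$ normal observations can be obtained from $(1+\varepsilon)n$ original ones on average, for large $n$ and outside an event of probability at most $e^{-cn}$ (Theorem 5.1). The factor 1 is optimal, and the exceptional probability cannot be smaller than exponential (Theorem 2.1).
- For symmetric noise there is no exceptional event. If a weakly closed class of symmetric distributions is stable under increasing peakedness, converters exist if and only if its tails are uniformly bounded by Gaussian ones. The optimal mean of $N$ is then asymptotic to $\tau^{-2}/\min\{I,K,T\}$. Here $I$ is the Fisher information, $K$ is a Kullback–Leibler constant and $T$ is a tail constant (Theorem 4.1).
- Under noise from $\mathcal G_\sigma$, annealing with Barker's rule can be run with exactly its undisturbed law. At low temperatures, step $k$ takes at most $0.43\,\sigma^2/c_k^2$ observations on average, again outside an exponentially unlikely event (Theorem 5.2).

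The algorithm behind the last statement is the following. The random scale $\Lambda$ is specified in Section 2.

```
procedure ExactAnn
begin
    i := i_start;
    for k := 1, 2, ... do
    begin
        generate (j from S_i);
        draw Λ;
        Y := output of a (Λ c_k)-converter, fed with
             fresh observations of f(j) − f(i);
        if Y < 0 then i := j
    end
end.
```

Gelfand and Mitter [10] obtained convergence for normal noise with standard error $o(c_k)$. Bouttier and Gavra [6] obtained convergence rates for bounded noise with $k^\alpha$ observations in step $k$. Exact acceptance rules are known for normal noise of known variance (Ceperley and Dewing [8]; Ball, Branke and Meisel [2]), and under almost sure bounds on the observations [21, 28]. For unbounded light-tailed noise, Chen et al. [9] sample with a small positive error. Jacob and Thiery [14] describe obstacles to exactness.

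Conversion between statistical models has its own literature. Cai and Zhou [7] reduce symmetric noise to normal noise approximately. Lou, Bresler and Pananjady [18] give mostly approximate reductions from particular known noise distributions. Closest in its aim is the work of Li and Liu [17], who give a sharp first-order bound for the expected number of observations needed to reproduce one experiment exactly from another. Here the parameter is unbounded, and the noise ranges over an infinite-dimensional, undominated class. In this setting the classical information bounds of Wald [26] and Wolfowitz [27] do not always give the true cost.

Our construction builds on the Bernoulli factory of Nacu and Peres [20] and its reverse-martingale form due to Łatuszyński et al. [16]. Adaptation to the Fisher information of unknown symmetric noise is known from asymptotic estimation (Stone [22]).

## 2 The Normal Case and the Limits of Conversion

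We first recall why normal observations suffice for exact annealing. Let $\Lambda$ be twice a Kolmogorov-distributed variable, and let $Z\sim\mathcal N(0,1)$ be independent of it. Then $\Lambda Z$ is standard logistic (Andrews and Mallows [1]). So if $Y\sim\mathcal N(\theta,\Lambda^2c_k^2)$ given $\Lambda$, then

$$\Pr(Y<0)=\frac1{1+e^{\theta/c_k}},\tag{1}$$

which is Barker's acceptance probability [3]. The logistic characteristic function is $Ee^{-t^2\Lambda^2/2}=\pi t/\sinh\pi t$. Hence

$$E\Lambda^{-2}=\int_0^\infty\frac{\pi t^2}{\sinh \pi t}\,dt=\frac{7\zeta(3)}{2\pi^2}<0.427.\tag{2}$$

We write $Pg=\int g\,dP$, and $P_h$ for the distribution $P$ shifted by $h$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive constants that may change from line to line. The *effort* of a converter under noise $P$ is $e(P)=\sup_\theta EN$.

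A distribution $Q'$ is *more peaked* than $Q$ if $Q'(|x|\ge t)\le Q(|x|\ge t)$ for all $t>0$ (Birnbaum [5]). We call a class of symmetric distributions *solid* if it contains every symmetric distribution that is more peaked than one of its members. For a class $\mathcal P$ and $P\in\mathcal P$, put

$$\frac1{I(P)}=\inf\{P\psi^2:\psi\in C_c^\infty,\ P\psi'=1\},\qquad K(P)=\inf_{Q\in\mathcal P,\ h\ne0}\frac{2\,\mathrm{KL}(P\|Q_h)}{h^2},$$

$$T=\liminf_{t\to\infty}\Big(-\frac2{t^2}\log\sup_{Q\in\mathcal P}Q(|x|\ge t)\Big).$$

The value $\infty$ is allowed. By [13, Section 4.4], $I(P)$ is finite exactly if $P$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and it then equals this integral.

**Theorem 2.1.** Every $\tau$-converter for a class $\mathcal P$ has the following properties.

(i) $\tau^2e(P)\ge\max\{1/I(P),1/K(P)\}$ for all $P\in\mathcal P$.

(ii) If $\mathcal P$ is solid, then $T>0$, and $N\ge1/(T\tau^2)$ almost surely under every $P\in\mathcal P$.

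(iii) Let $\mathcal P=\mathcal G_\sigma$ and let the noise be $P\in\mathcal G_{\sigma/2}$. For every event $\mathcal E$ and every $L\ge\sigma$ with $Le^{-2L^2/\sigma^2}\le\tau$,

$$E[N;\mathcal E^c]+e^{2L^2/\sigma^2}\Pr(\mathcal E)\ge\frac L{3\tau}.$$

In particular $EN=\infty$. Moreover, if $E[N;\mathcal E^c]=O(\tau^{-2})$ as $\tau\to0$, then $\Pr(\mathcal E)\ge e^{-C/\tau^2}$ for small $\tau$.

**Proof.** (i) These are the classical bounds [26, 27]. Wald's identity and data processing give $h^2/(2\tau^2)\le e(P)\,\mathrm{KL}(P\|Q_h)$.

Suppose $I(P)$ and $e(P)$ are finite. Let $\Sigma_n$ be the sum of the first $n$ scores, and let $g$ be smooth with compact support. The derivative of $\theta\mapsto E_\theta[g(Y);N\le n]$ is $E_\theta[g(Y)\Sigma_{N\wedge n};N\le n]$. Its square is at most $E_\theta g(Y)^2\,I(P)e(P)$. Integrate the derivative over $[0,h]$, let $n\to\infty$, and then let $h\to0$. This gives $(Eg'(\tau Z))^2\le Eg(\tau Z)^2I(P)e(P)$. Now let $g$ approach the identity.

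(ii) We may take $\theta=0$. Suppose $\Pr(N\le n)>0$ under $P$. For some $B$, the event

$$\{N\le n,\ |X_1|,\ldots,|X_n|\le B,\ Y\ge-B\}$$

has probability $a>0$. Let $P'$ be $P$ conditioned on $[-B,B]$. For $t>2B$ and $Q\in\mathcal P$, put $p=Q(|x|\ge t)/2$ and

$$Q'=(1-2p)\delta_0+pP'_{t-B}+pP'_{B-t}.$$

This distribution is symmetric and more peaked than $Q$, so it belongs to $\mathcal P$. Under noise $Q'$ and $\theta=B-t$, the law of an observation dominates $pP'$. Hence

$$ap^n\le\Pr(Y\ge-B)\le e^{-(t-2B)^2/(2\tau^2)}.$$

Taking the supremum over $Q$ and letting $t\to\infty$ yields $nT\ge\tau^{-2}$.

(iii) Take $\theta=0$, and replace each observation by $L$ independently with probability $p=e^{-2L^2/\sigma^2}$. By the Kearns–Saul inequality [4], a centred Bernoulli($p$) variable is sub-Gaussian with squared parameter

$$\frac{1-2p}{2\log((1-p)/p)}\le\frac1{\log(1/p)}.$$

The modified observations therefore have mean $pL$ and noise with squared parameter at most $\sigma^2/4+L^2/\log(1/p)\le\sigma^2$. The two runs differ only if one of the first $N$ observations was replaced. Thus

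$$\frac{pL}{3\tau}\le\Phi\Big(\frac{pL}\tau\Big)-\frac12\le p\,E[N;\mathcal E^c]+\Pr(\mathcal E).$$

For the last two assertions, take $\mathcal E=\emptyset$ and $L\to\infty$, respectively $L$ a large multiple of $1/\tau$. □

Contamination arguments like the one in (iii) also appear in [9, 14].

## 3 Conversion around a Robust Centre

By Theorem 2.1(iii), the mean is too sensitive to rare observations to be converted with finite effort. We therefore begin with a less sensitive centre.

Let $\psi$ be a smooth function whose derivatives $\psi',\psi'',\ldots$ are all integrable. For any distribution $G$, let $m(G)$ be the unique root of $G\tanh(\cdot-m)=0$, and put

$$\vartheta(G)=m(G)+G\psi(\cdot-m(G)).$$

Both functionals are weakly continuous and commute with shifts. In this section we assume:

**(A)** $\mathcal P$ is weakly closed, $T>0$, and $\vartheta(P)=0$ for all $P\in\mathcal P$.

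Then $\mathcal P$ is weakly compact. Let $d$ be the Kolmogorov distance, so that $|(G-P)g|\le d(G,P)\int|g'|$. Let $d_{BL}$ be the bounded Lipschitz distance, which metrizes weak convergence.

We write $F_n$ for the empirical distribution of $X_1,\ldots,X_n$. We write $E_n$ for averaging over all permutations of these $n$ observations. This is the conditional expectation given $F_n,X_{n+1},X_{n+2},\ldots$, and it does not depend on the unknown distribution.

If $F$ is the empirical distribution of $n$ draws from $G$, with or without replacement, then

$$E\exp\big(n\,d(F,G)^2\big)\le3.\tag{3}$$

With replacement, this follows from the bound $\Pr(\sqrt n\,d(F,G)>x)\le2e^{-2x^2}$ of [19]. Drawing without replacement does not increase the expectation of a convex function of $F$ (Hoeffding's comparison, [25, Proposition A.1.9]). For the same reason, the Chernoff and Bernstein bounds hold without replacement.

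The construction rests on four lemmata. The first turns a sequence of approximations into an exact procedure. In contrast to [16, 20], the approximations need not be monotone.

**Lemma 3.1.** Let $n_0<n_1<\cdots$. Let $L_j(u)=L_j(X_1,\ldots,X_{n_j};u)\ge0$ be symmetric in the observations, with $\int L_j\,du\le1$. Put

$$H_0=L_0,\qquad H_j=\max\{L_j,E_{n_j}H_{j-1}\}.$$

There is a sequential procedure, depending only on the functions $L_j$, for which

$$\Pr(N>n_j)\le1-E\int L_j\,du$$

under every distribution of i.i.d. observations. If the right side tends to zero and $EH_j\le g$ for all $j$, where $g$ is a probability density, then the output has density $g$.

**Proof.** We define stages $j=0,1,\ldots$ recursively; stage $j$ uses the first $n_j$ observations. Let $b_i(u)$ be the density of stopping at stage $i$ with output $u$, given the observations. Put

$$M_j=E_{n_j}\sum_{i<j}b_i,\qquad p_j=1-\int M_j,\qquad w_j=\int(L_j-M_j)^+.$$

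If stage $j$ is reached, stop with probability $\min\{1,w_j/p_j\}$ and draw the output from the density $(L_j-M_j)^+/w_j$. With the convention $0/0=0$, this means

$$b_j=\Big(1-\sum_{i<j}\int b_i\Big)\frac{(L_j-M_j)^+}{\max\{w_j,p_j\}}.$$

The fraction is symmetric in the observations, and the first factor has permutation average $p_j$. Therefore

$$A_j:=E_{n_j}\sum_{i\le j}b_i=M_j+\frac{p_j}{\max\{w_j,p_j\}}(L_j-M_j)^+.$$

It follows that $A_j\le\max\{L_j,M_j\}$ and

$$\int A_j=\min\Big\{1,\int\max\{L_j,M_j\}\Big\}\ge\int L_j.$$

Since $\Pr(N\le n_j)=E\int A_j$, the bound on $N$ follows. Since $M_{j+1}=E_{n_{j+1}}A_j$, induction gives $A_j\le H_j$. The output density $\lim EA_j$ is thus at most $g$. It has mass one, so it equals $g$. □

Next we expand $\vartheta$. For any distribution $P$, let $\nu_k$ and $\psi_k$ be the $k$th derivatives of $\tanh(\cdot-m(P))$ and $\psi(\cdot-m(P))$. Define

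$$\alpha=\frac{\nu_0}{P\nu_1},\qquad\chi=\psi_0+(1-P\psi_1)\alpha,$$

$$\omega=(1-P\psi_1)\frac{\alpha P\nu_2/2-\nu_1}{P\nu_1}+\frac{\alpha P\psi_2}2-\psi_1,$$

$$v(P)=\mathrm{Var}_P\chi,\qquad\beta(P)=\mathrm{Cov}_P(\alpha,\omega).$$

The functionals $v$ and $\beta$ are weakly continuous and invariant under shifts. By compactness, the suprema and total variations of $\alpha,\chi,\omega$ are bounded uniformly over $P\in\mathcal P$.

**Lemma 3.2.** There is $d_0>0$ such that the following holds uniformly for $P\in\mathcal P$ and all $G$ with $d=d(G,P)\le d_0$. With $\Delta=G-P$,

$$\vartheta(G)=\Delta\chi+\Delta\alpha\,\Delta\omega+O(d^3),\qquad v(G)=v(P)+O(d),\qquad\beta(G)=\beta(P)+O(d).$$

**Proof.** On $[m(P)-1,m(P)+1]$, the function $t\mapsto P\tanh(\cdot-t)$ has slope at most $-c$. Replacing $P$ by $G$ changes it by at most $2d$. Hence $x:=m(G)-m(P)=O(d)$. Taylor expansion gives

$$0=-xP\nu_1+\tfrac12x^2P\nu_2+\Delta\nu_0-x\Delta\nu_1+O(d^3),$$

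$$\vartheta(G)=x(1-P\psi_1)+\tfrac12x^2P\psi_2+\Delta\psi_0-x\Delta\psi_1+O(d^3).$$

The first equation yields

$$x=\Delta\alpha+\Delta\alpha\,\frac{\Delta\alpha\,P\nu_2/2-\Delta\nu_1}{P\nu_1}+O(d^3),$$

and we insert this into the second. Finally, $v$ and $\beta$ are smooth functions of finitely many integrals of products of the $\nu_k$ and $\psi_k$. Each of these integrals changes by $O(d)$. □

Put $R(P)=\min\{1/v(P),K(P),T\}$. Then $\inf_{\mathcal P}R>0$. Indeed, $v$ is bounded. Lemma 3.2 and Pinsker's inequality give $\mathrm{KL}(P\|Q_h)\ge c\min\{h^2,1\}$. For large $|h|$, a fixed interval of $P$-mass at least $1/2$ has $Q_h$-mass at most $e^{-ch^2}$, so that $\mathrm{KL}(P\|Q_h)\ge ch^2/2-\log2$.

Now fix $P^*\in\mathcal P$ and numbers $0<r<r_1<r_2<R(P^*)$. Given $w>0$, call a distribution $F$ *regular* if

$$v(F)\le1/r_2\qquad\text{and}\qquad d_{BL}(F_{-\vartheta(F)},P^*)\le w.$$

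**Lemma 3.3.** There are $w,c,C>0$ with the following property. Let $P\in\mathcal P$ and $t>0$. Let $G$ be the empirical distribution of a finite population with

$$d(G,P)\le\rho(t):=c\min\{t,e^{-Ct^2}\}.$$

Let $F$ be the empirical distribution of $n$ draws from $G$ without replacement. Then

$$\Pr(|\vartheta(F)|\ge t)\le Ce^{-cnt^2},\tag{4}$$

$$\Pr(|\vartheta(F)|\ge t,\ F\text{ regular})\le Ce^{-r_1nt^2/2}.\tag{5}$$

**Proof.** We treat $\vartheta(F)\ge t$; the other sign is analogous. We choose a large $t_1$ and a small $t_0$, and finally make $w$ and $c$ small.

*Case (i): $t\ge t_1$.* Here we only use $d(G,P)\le e^{-r_2t^2/2}$. Choose $\eta>0$ with $(1-\eta)r_2>r_1$. If $B$ is large and $w$ is small, a regular $F$ gives mass at least $1-\eta$ to $[\vartheta(F)-B,\infty[$. If also $B\ge1+\sup|\psi|$, every $F$ gives this set mass at least $1/3$, by the definition of $m(F)$ and because $\tanh1>1/2$.

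Since $r_2<T$, for large $t_1$ we have

$$G([t-B,\infty[)\le p:=2e^{-r_2(t-B)^2/2}.$$

The probability that at least $\lambda n$ draws fall into this set is at most $2^np^{\lambda n}$. For large $t_1$, the choices $\lambda=1/3$ and $\lambda=1-\eta$ give (4) and (5).

For $t<t_1$, Lemma 3.2 shows that $\vartheta(F)\ge t$ implies $d(F,P)\ge c't$ with a fixed $c'>0$. So (4) follows from (3) when $c\le c'/2$ is small. It remains to prove (5) for $t<t_1$.

*Case (ii): $t\le t_0$.* Let $M=1+\sqrt{r_1/2}$. By (3), the event $d(F,P)>Mt$ has probability at most $3e^{-r_1nt^2/2}$.

Fix a small $\eta>0$. Suppose that $d(F,P)\le Mt$, that $\vartheta(F)\ge t$, and that $F$ is regular. For small $t_0$ and $c$, Lemma 3.2 gives

$$(F-G)\chi\ge(1-\eta)t,\qquad\mathrm{Var}_G\chi\le(1+\eta)/r_2.$$

By Bernstein's inequality, the probability of this is at most

$$\exp\Big(-\frac{n(1-\eta)^2t^2}{2(1+\eta)/r_2+Ct}\Big).$$

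For small $\eta$ and $t_0$, this is at most $e^{-r_1nt^2/2}$.

*Case (iii): $t_0<t<t_1$.* For small $c$, case (i) covers the event $\vartheta(F)\ge t_1$. For $Q\in\mathcal P$ and $h\in[t_0,t_1]$ we have $\mathrm{KL}(P^*_h\|Q)>r_1h^2/2$. Recall that

$$\mathrm{KL}(P^*_h\|Q)=\sup_{g\in C_c^\infty}\big(P_h^*g-\log Qe^g\big).$$

By compactness of $\mathcal P\times[t_0,t_1]$, there are finitely many $g_l\in C_c^\infty$ and $a>0$ such that, for all these $Q$ and $h$,

$$\max_l\big(P^*_hg_l-\log Qe^{g_l}\big)\ge r_1h^2/2+2a.$$

Let $F$ be regular with $h=\vartheta(F)\in[t,t_1]$. For small $w$ and $c$, we have $|Fg_l-P_h^*g_l|\le a$ and $|\log Ge^{g_l}-\log Pe^{g_l}|\le a$. Hence $Fg_l\ge\log Ge^{g_l}+r_1t^2/2$ for some $l$. The Chernoff bound gives (5). □

We now define the functions $L_j$. They describe the output $u=Y/\tau$. Fix $\varepsilon\in\,]0,1[$, let $\tau\le1$, and put

$$n_j=2^j\lceil1/(r\tau^2)\rceil,\qquad q_j=2^{-5j/4},\qquad\bar s=r/r_1<1.$$

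Choose $J$ with $2^{-J}r\sup_{\mathcal P}v\le\bar s$ and $c\,2^J\ge r_1/2$, where $c$ is the constant in (4). Choose $k_0$ with $2\Phi(-k_0-j)\le\varepsilon q_j$ for all $j\ge0$. Let $\bar\beta$ be $\beta$ truncated at $\pm\sup_{\mathcal P}|\beta|$. Let $g(z,s)$ denote the density of $\mathcal N(z,1-s)$ at the point $u$. With $F=F_{n_j}$, set

$$a_j=\frac{\vartheta(F)-\bar\beta(F)/n_j}\tau,\qquad\hat s_j=\min\Big\{\frac{v(F)}{n_j\tau^2},\bar s\Big\},\qquad\ell_j=g(a_j,\hat s_j),$$

$$L_j(u)=(1-\varepsilon q_j)\,\ell_j\,\mathbf 1\{|u-a_j|\le k_0+j\}\,\mathbf 1\{j\ge J\text{ or }F\text{ regular}\}.\tag{6}$$

Thus $\ell_j$ adds to an estimate of the centre the variance that it still lacks. The next lemma shows that the small reserve $\varepsilon q_j$ covers all approximation errors. It holds for every noise distribution in the class, whether or not it is close to $P^*$.

**Lemma 3.4.** There is $\tau_0>0$ such that, for $\tau\le\tau_0$ and observations from any $P\in\mathcal P$, the functions (6) satisfy $EH_j(u)\le\varphi(u)$ for all $j$ and $u$.

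**Proof.** *Step 1: a Lyapunov function.* Put $\kappa_n=\sqrt n\,d(F_n,P)$ and $V_j=\exp(\kappa_{n_j}^{3/2})$. For $n\le n'$, (3) gives

$$\kappa_n\le\sqrt{n/n'}\,\kappa_{n'}+\zeta,\qquad E_{n'}e^{\zeta^2}\le3,\tag{7}$$

where $\zeta=\sqrt n\,d(F_n,F_{n'})$. Since $(x/\sqrt2+\zeta)^{3/2}\le\frac34x^{3/2}+C\zeta^{3/2}$, there is an absolute constant $C_0\ge1$ with

$$E_{n_{j+1}}V_j\le CV_{j+1}^{3/4}\le\tfrac18V_{j+1}+C_0.\tag{8}$$

Also $\sup_jEV_j<\infty$ by (3).

*Step 2: an approximate reverse martingale.* With $\Delta_n=F_n-P$, put

$$Z_n=\frac{\Delta_n\chi}\tau,\qquad s_n=\frac{v(P)}{n\tau^2},\qquad W_n=\frac{\Delta_n\alpha\,\Delta_n\omega-\beta(P)/n}\tau,$$

$$U_n=g(Z_n,s_n)+u\varphi(u)W_n.$$

Then $EU_n\to\varphi(u)$ as $n\to\infty$.

Fix $A\ge1$. Call $j$ *admissible* if $|u|\le A2^{j/8}$ and $s_{n_j}\le\bar s$; all larger indices are then admissible too. We claim that, for admissible $j$ and $\tau$ small depending on $A$,

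$$\ell_j\le U_{n_j}+C_A\tau q_j\varphi(u)V_j,\tag{9}$$

$$E_{n_{j+1}}U_{n_j}\le U_{n_{j+1}}+C_A\tau q_j\varphi(u)V_{j+1},\tag{10}$$

$$\ell_j\ge c_A\varphi(u)\qquad\text{if }V_j\le10C_0.\tag{11}$$

The constants do not depend on $\tau$, $P$, $u$ or $j$.

Write $h=2^{-j/2}$, so that $|u|\le Ah^{-1/4}$ and $q_j=h^{5/2}$. Consider $n_j\le n\le n_{j+1}$, so that $n$ is of exact order $(\tau h)^{-2}$. Let $O^*(x)$ denote a quantity bounded in absolute value by $Cxe^{C\kappa_n}$, where $C$ may depend on $A$. Then

$$d(F_n,P)=O^*(\tau h),\quad|Z_n|\le C\kappa_nh,\quad W_n=O^*(\tau h^2),\quad s_n\le Ch^2.$$

We have $\partial_sg=-\frac12\partial_z^2g$ and $\partial_zg(0,0)=u\varphi(u)$. For $0\le s\le\bar s$, $|z|\le C(1+\kappa_n)h$ and $k\le4$,

$$|\partial_z^kg(z,s)|\le C(1+|u|+|z|)^ke^{|uz|}\varphi(u)=O^*\big(h^{-k/4}\varphi(u)\big).\tag{12}$$

To prove (9), let $n=n_j$ and drop the indices. Suppose first that $d(F_n,P)\le d_0$. Lemma 3.2 gives

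$$|a|\le C(1+\kappa)h,\qquad a-Z-W=O^*(\tau^2h^3),\qquad\hat s-s=O^*(\tau h^3).$$

Decompose $\ell-U$ as

$$[g(a,\hat s)-g(a,s)]+[g(a,s)-g(Z,s)-(a-Z)\partial_zg(0,0)]+u\varphi(u)(a-Z-W).$$

By (12), these terms are $\varphi(u)$ times, respectively,

$$O^*(\tau h^{5/2}),\qquad O^*\big(\tau h^2(h^{1/2}+h^{5/4})\big),\qquad O^*(\tau^2h^{11/4}).$$

Since $e^{C\kappa}\le C'V_j$, (9) follows.

If instead $d(F_n,P)>d_0$, then $\kappa\ge c/(\tau h)$. In this case $-U\le|uW|\varphi(u)=O^*(\tau q_j\varphi(u))$. Moreover, $V_j\ge\exp(c(\tau h)^{-3/2})$ and $\varphi(u)\ge c\exp(-A^2h^{-1/2}/2)$. Hence $\ell\le C\le C'\tau q_j\varphi(u)V_j$, and (9) holds again.

To prove (10), let $n_j<n\le n_{j+1}$. The increment

$$Z_{n-1}-Z_n=\frac{F_n\chi-\chi(X_n)}{(n-1)\tau}$$

is bounded by $C\tau h^2$. Under $E_n$ it has mean zero and variance

$$\frac{\mathrm{Var}_{F_n}\chi}{(n-1)^2\tau^2}=s_{n-1}-s_n+O^*(\tau^3h^5).$$

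Expand $g(Z_{n-1},s_{n-1})$ in $z$ and $g(Z_n,s_n)$ in $s$, both around $(Z_n,s_{n-1})$. The terms containing $(s_{n-1}-s_n)\partial_z^2g$ cancel, and (12) gives

$$E_ng(Z_{n-1},s_{n-1})-g(Z_n,s_n)=O^*\big(\tau^3h^{9/2}\varphi(u)\big).$$

Furthermore,

$$E_nW_{n-1}-W_n=\frac1\tau\Big(\frac{\mathrm{Cov}_{F_n}(\alpha,\omega)}{(n-1)^2}-\frac{\beta(P)}{n(n-1)}\Big)=O^*(\tau^4h^5).$$

So $E_nU_{n-1}-U_n=O^*(\tau^3h^{9/2}\varphi(u))$. Apply $E_{n_{j+1}}$ and sum over the $n_j$ values of $n$. Since $E_{n_{j+1}}e^{C\kappa_n}\le C'V_{j+1}$ by (7), we obtain (10).

To prove (11), note that $V_j\le10C_0$ implies $d(F_{n_j},P)\le d_0$ for small $\tau$. Then $|a_j|\le Ch$ and $\hat s_j\le\min\{Ch^2,\bar s\}$. Since $|u|h\le A$, it follows that $(u-a_j)^2/(1-\hat s_j)\le u^2+C$, which gives (11).

*Step 3: absorbing the errors.* Put $\delta_A=c_A\varepsilon/(10C_0)$, and let $\tau$ be so small that $C_A\tau\le\delta_A$. For $b\in\{4,5\}$, define

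$$D_j^b=U_{n_j}+\delta_Aq_j\varphi(u)(bV_j-10C_0).$$

For admissible $j$ we have

$$L_j\le D_j^b,\qquad E_{n_{j+1}}D_j^b\le D_{j+1}^b.\tag{13}$$

The first inequality follows from (9) and (11) if $V_j\le10C_0$, and from (9) alone otherwise. The second follows from (8) and (10), because $1+b/8\le2^{-5/4}b$ and $b-10\le-10\cdot2^{-5/4}$.

Let $j_*$ be admissible, and put $\Gamma_j=E_{n_j}\sum_{i<j_*}L_i(u)$ for $j\ge j_*$. Induction with (13) gives $H_j\le D_j^4+\Gamma_j$ for $j\ge j_*$. Suppose that, for some deterministic $j'\ge j_*$,

$$\Gamma_{j'}\le\delta_Aq_{j'}\varphi(u)V_{j'}.\tag{14}$$

Then $H_{j'}\le D^5_{j'}$, and (13) gives $H_j\le D_j^5$ for all $j\ge j'$. Now $EH_j$ is nondecreasing and $ED_j^5\to\varphi(u)$, so the assertion follows. It remains to arrange (14).

*Step 4: $|u|\ge u_0$, with $u_0$ large.* Take $A=1$ and $j_*=\lceil8\log_2|u|\rceil\ge J$. This index is admissible. Fix $\eta,\lambda>0$ with $\eta<1$ and $(1-\eta)^2r_1/r=1+4\lambda$, and put $t=(1-\eta)|u|\tau$.

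For large $u_0$ and $i<j_*$, the condition $L_i(u)\ne0$ implies $|\vartheta(F_{n_i})|\ge t$. Also $L_i\le C$. Apply Lemma 3.3 with $G=F_{n_j}$, using (5) for $i<J$ and (4) for $i\ge J$. This gives

$$\Gamma_j\le Cj_*\Big(e^{-2\lambda u^2}\varphi(u)+\mathbf 1\{d(F_{n_j},P)>\rho(t)\}\Big).\tag{15}$$

Let $j'\ge j_*$ be the first index with $\sqrt{n_{j'}}\,\rho(t)\ge u^2$. Then $2^{j'}\le Cu^8e^{C\tau^2u^2}$. For small $\tau$ it follows that $q_{j'}\ge cu^{-10}e^{-\lambda u^2}$.

We always have $V_{j'}\ge1$, and $V_{j'}\ge e^{|u|^3}$ on the event in (15) with $j=j'$. Hence (14) holds for a sufficiently large $u_0$ that does not depend on $\tau$ or $P$.

*Step 5: $|u|<u_0$.* Take $A=u_0$. If $v(P)\le1/r_1$, then $j_*=0$ is admissible and $\Gamma_j=0$.

Otherwise take $j_*=j'=J$. A regular $F$ has $v(F)\le1/r_2<1/r_1$, so $d(F,P)\ge c$ by Lemma 3.2. Therefore $L_i\le Ce^{-c/\tau}V_i$ for $i<J$. By (8), $\Gamma_J\le Ce^{-c/\tau}V_J$, and (14) holds for small $\tau$. □

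The four lemmata yield the basic conversion theorem.

**Theorem 3.1.** Under (A), there are $\tau$-converters for $\mathcal P$, one for each $\tau>0$, such that $\sup_Pe(P)\le C(1+\tau^{-2})$ and

$$\limsup_{\tau\to0}\tau^2e(P)\le\frac1{R(P)}\quad(P\in\mathcal P),\qquad\limsup_{\tau\to0}\,\sup_P\tau^2e(P)\le\frac1{\inf_{\mathcal P}R}.$$

**Proof.** Only small $\tau$ matter, since independent normal noise can be added to the output.

The functions (6) are unchanged if the observations are shifted by $\theta$ and $u$ by $\theta/\tau$. By Lemmata 3.1 and 3.4, they define a $\tau$-converter for the whole class $\mathcal P$. Its effort satisfies

$$e(P)\le n_0\Big(1+2\varepsilon\sum_{j\ge0}2^jq_j+\sum_{j<J}2^j\Pr(F_{n_j}\text{ not regular})\Big).$$

Thus $\tau^2e(P)$ is bounded on $\mathcal P$. The last sum tends to zero uniformly on a neighborhood of $P^*$. On this neighborhood, $\tau^2e(P)\le(1+13\varepsilon)/r+o(1)$.

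Since $r$ and $\varepsilon$ were arbitrary, we have shown the following. For each $P^*$ and each $r<R(P^*)$, there is a family of converters for $\mathcal P$ with $\tau^2e$ bounded on $\mathcal P$, and with $\tau^2e\le1/r+o(1)$ uniformly on some $d_{BL}$-ball of radius $3w^*$ around $P^*$.

For each rational $r>0$, cover $\{R>r\}$ by countably many of the concentric open balls of radius $w^*$. Enumerate all these balls as $B_i$, with radii $w_i$ and rates $r^{(i)}$. Put

$$R_l(P)=\max\{r^{(i)}:i\le l,\ P\in B_i\}.$$

By compactness, $R_l$ is defined on all of $\mathcal P$ for large $l$, and $\lim_l\inf R_l\ge\inf R$. Also $\lim_lR_l\ge R$ pointwise.

For fixed $l$, take a pilot sample of size $\lceil1/\tau\rceil$ and centre its empirical distribution at $\vartheta$. Among the balls $B_i$, $i\le l$, whose centre is within $2w_i$ of this distribution, select one with the largest rate. If there is none, select $B_1$. Run the corresponding converter on fresh observations.

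The output is exact whichever ball is selected. With probability tending to one uniformly in $P$, the centred pilot distribution is within $\min_{i\le l}w_i$ of $P$. Hence $\tau^2e(P)\le1/R_l(P)+o(1)$ uniformly on $\mathcal P$. Finally, let $l$ tend to infinity sufficiently slowly as $\tau\to0$. □

## 4 The Optimal Effort for Symmetric Noise

For symmetric noise and odd $\psi$, the robust centre is the centre of symmetry. We may therefore choose $\psi$ so as to minimize the effort.

**Theorem 4.1.** Let $\mathcal P$ be a weakly closed, solid class of symmetric distributions. Converters for $\mathcal P$ exist if and only if $T>0$. In that case there is a family of $\tau$-converters such that, for all $P\in\mathcal P$,

$$\lim_{\tau\to0}\tau^2e(P)=\max\Big\{\frac1{I(P)},\frac1{K(P)},\frac1T\Big\}.\tag{16}$$

For this family, $\sup_P\tau^2e(P)$ tends to the supremum of the right side. No converter has a value of $\tau^2e(P)$ below the right side of (16), for any $P$ or $\tau$.

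**Proof.** The necessity of $T>0$ and the lower bound are contained in Theorem 2.1.

Let $T>0$. Then (A) holds for every odd $\psi\in C_c^\infty$. Let $r<\min\{I(P^*),K(P^*),T\}$, and choose $\psi\in C_c^\infty$ with $P^*\psi'=1$ and $P^*\psi^2<1/r$. Passing to the odd part of $\psi$ preserves both properties. At $P^*$ we then have $\chi=\psi$, so $r<R(P^*)$.

The first half of the proof of Theorem 3.1 gives converters for $\mathcal P$ with $\tau^2e\le1/r+o(1)$ near $P^*$. The selection argument in its second half does not require the converters to share the same $\psi$; the pilot sample may be centred at $m$. This gives both upper bounds. □

**Remark 1.** If $\mathcal P\subseteq\mathcal G_\sigma$, then $I$, $K$ and $T$ are all at least $\sigma^{-2}$. For $I$, let $\psi$ approach the identity. For $T$, use the Chernoff bound. For $K$, insert linear functions into the variational formula for the divergence, which gives

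$$\mathrm{KL}(P\|Q_h)\ge\frac{h^2}{2\sigma^2}\qquad(P,Q\in\mathcal G_\sigma).\tag{17}$$

The class considered in [11] consists of the symmetric distributions more peaked than $\mathcal N(0,\sigma^2)$. It is closed, solid and contained in $\mathcal G_\sigma$, and it has $T=\sigma^{-2}$. The limit (16) is therefore $\sigma^2$ for every member. In this sense, the class is asymptotically worth exactly as much as its normal envelope.

**Remark 2.** The upper bounds in Theorem 4.1 did not use solidity. In particular, the symmetric members of $\mathcal G_\sigma$ admit converters with $\sup_Pe(P)\le(1+o(1))\sigma^2/\tau^2$.

**Remark 3.** The term $1/T$ cannot be omitted from (16). Let $t_1=2$ and $t_{k+1}=e^{t_k^2}$. Let $P$ have mass $p_k=e^{-t_k^2/2}$ at each of $\pm t_k$, and its remaining mass at zero. Let $\mathcal P$ consist of the symmetric distributions more peaked than $P$. Then $T=1$ and $I(P)=\infty$.

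For $Q\in\mathcal P$ and $h>0$, we have $Q_h(\{-t_k\})\le2p_{k+1}$, and similarly at $t_k$ for $h<0$. Since $p_k\log(1/p_{k+1})\to\infty$, also $K(P)=\infty$. So both classical information bounds vanish, although the optimal effort is asymptotic to $\tau^{-2}$.

## 5 Generalization to Asymmetric Noise

Without symmetry, the mean differs from the robust centre by a small bias. We convert this bias separately, by means of coin tosses.

We use the following result of M. Huber [12]. Let $a>1$, and suppose a coin has an unknown success probability $\pi$ with $a\pi\le1/2$. Then a coin with success probability $a\pi$ can be simulated with at most $19a$ tosses on average. When procedures are nested, their bounds on expected cost multiply, by Wald's identity.

**Lemma 5.1.** Let $0<p,s\le1/4$. From a coin with unknown success probability $\pi\le p$, an $\mathcal N(\pi,s^2)$ variable can be generated with at most $C(p/s^2+1/s)$ tosses on average. The constant $C$ is absolute.

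**Proof.** The centred Bernoulli distributions satisfy (A) if $\psi\in C_c^\infty$ and $\psi(x)=x$ on $[-1,1]$. Put $p'=\max\{p,s\}$. One toss of a coin with success probability $\pi/(2p')$ costs at most $10/p'$ original tosses on average. By Theorem 3.1, an average of $Cp'^2/s^2$ such tosses yields a normal variable with mean $\pi/(2p')$ and standard deviation $s/(2p')$. Multiply it by $2p'$. □

We can now state the main result.

**Theorem 5.1.** For every $\varepsilon>0$ there is $c>0$ with the following property. For $\tau\le c\sigma$, there is a $\tau$-converter for $\mathcal G_\sigma$, together with an event $\mathcal E$, such that for all $\theta$ and all $P\in\mathcal G_\sigma$,

$$E[N;\mathcal E^c]\le(1+\varepsilon)\frac{\sigma^2}{\tau^2},\qquad\Pr(\mathcal E)\le e^{-c\sigma^2/\tau^2}.$$

**Proof.** We may assume $\sigma=1$ and $\varepsilon$ small. The class $\mathcal G=\mathcal G_1$ is weakly compact. For every $\psi$ as in Section 3, the class $\mathcal G^\psi=\{P_{-\vartheta(P)}:P\in\mathcal G\}$ satisfies (A) with $T\ge1$. A converter for $\mathcal G^\psi$, fed with observations from $P_\theta$, has an output with mean $\theta+\vartheta(P)$.

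First take $\psi=0$. Theorem 3.1 provides $Y_0\sim\mathcal N(\theta+m(P),1)$ at a bounded expected cost. Subtract it from a fresh observation. The result $\Xi=X-Y_0$ satisfies

$$\Pr(|\Xi|>t)\le C_1e^{-t^2/5}$$

with an absolute constant $C_1$.

Now let $B$ be large, let $[x]_B$ denote $x$ truncated at $\pm B$, and let $Z\sim\mathcal N(0,1)$. From here on we use

$$\psi(x)=E[x+Z]_B,\qquad\xi(x)=x-\psi(x),\qquad b(P)=P\xi(\cdot-m(P)).$$

For $P\in\mathcal G$,

$$\vartheta(P)=-b(P),\qquad b(P)=E\big(\Xi-[\Xi]_B\big).\tag{18}$$

*Step 1: the robust centre.* We show that $\inf R\ge1-o(1)$ on $\mathcal G^\psi$ as $B\to\infty$. We have $|\xi(x)|\le|x|$ and $0\le\xi'\le1$, and both $\xi$ and $\xi'$ tend to zero locally uniformly. Hence

$$P\xi^2(\cdot-a)+P\xi'(\cdot-a)\to0\tag{19}$$

uniformly for $P\in\mathcal G$ and bounded $a$. Since $\mathrm{Var}_Px\le1$, the definition of $\chi$ gives $v(P)\le1+o(1)$.

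To bound $K$, let $P,Q\in\mathcal G$ and $D=\mathrm{KL}(P\|Q_h)$. By (17), $|h|\le\sqrt{2D}$. We claim that

$$|b(P)-b(Q)|\le o(1)\sqrt D$$

uniformly. For $D\ge1$ this follows from (19).

For $D<1$, the shift $h$ is bounded. Lemma 3.2 for $\psi=0$ and Pinsker's inequality give $|m(P)-m(Q_h)|\le C\sqrt D$. By (19), replacing $m(Q_h)$ with $m(P)$ in $b(Q)=Q_h\xi(\cdot-m(Q_h))$ changes it by $o(1)\sqrt D$. Next, the Cauchy–Schwarz inequality and $\int(\sqrt{dP}-\sqrt{dQ_h})^2\le D$ give

$$|(P-Q_h)g|^2\le2D\,(P+Q_h)g^2.$$

Taking $g=\xi(\cdot-m(P))$ and using (19) proves the claim.

Thus $|\vartheta(Q_h)-\vartheta(P)|\le(1+o(1))\sqrt{2D}$, which means $K\ge1-o(1)$ on $\mathcal G^\psi$. For large fixed $B$ and small $\tau$, Theorem 3.1 now provides

$$Y_1\sim\mathcal N\big(\theta-b(P),(1-\varepsilon)\tau^2\big)$$

at an expected cost of at most $(1+2\varepsilon)/\tau^2$.

*Step 2: the bias.* By (18), $b(P)=b^+-b^-$, where $b^\pm=\int_0^\infty\Pr(\pm\Xi>B+t)\,dt$. Put $s^2=\varepsilon\tau^2/2$. We generate $Y^+\sim\mathcal N(b^+,s^2)$; the variable $Y^-\sim\mathcal N(b^-,s^2)$ is obtained in the same way.

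Let $U$ be independent and uniform on $[0,1]$. Then

$$b^+=\sum_{l\ge0}2^l\pi_l,\qquad\pi_l=\Pr(\Xi>B+2^l-1+2^lU)\le p_l:=C_1e^{-(B+2^l-1)^2/5}.$$

A coin with success probability $\pi_l$ can be tossed at a bounded expected cost.

For an integer $L$ to be chosen, let $s_l$, $0\le l\le L$, be proportional to $2^{-l/2}+2^{-(L-l)/2}$, with $\sum s_l^2=s^2$. The factor of proportionality is at least $s/3$. For each $l<L$, use Lemma 5.1 to generate an $\mathcal N(2^l\pi_l,s_l^2)$ variable. The total expected cost is at most

$$C\sum_{l<L}\Big(\frac{4^lp_l}{s_l^2}+\frac{2^l}{s_l}\Big)\le\frac{C'}{s^2}\sum_{l\ge0}8^lp_l+\frac{C'2^L}s,$$

where $C'$ is absolute. Choose $B$ so large that the first term is at most $\varepsilon/\tau^2$. Then let $L$ be the largest integer for which the second term is at most $\varepsilon/\tau^2$. For small $\tau$, we have $2^L\ge c/\tau$.

The remainder $\pi^*=\sum_{l\ge L}2^l\pi_l$ is itself the success probability of a coin. To toss it, select an index $l\ge L$ with probability $2^{l+1}p_l$, and use [12] to toss a coin with success probability $\pi_l/(2p_l)$. If no index is selected, declare failure without taking any observation. For small $\tau$, the probability of selecting an index is at most $e^{-c/\tau^2}$.

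Lemma 5.1 turns an average of $O(\tau^{-2})$ such tosses into an $\mathcal N(\pi^*,s_L^2)$ variable. Let $Y^+$ be the sum of the $L+1$ normal variables, generated independently.

Let $\mathcal E$ be the event that an index is ever selected, for $Y^+$ or for $Y^-$. Then $\Pr(\mathcal E)\le C\tau^{-2}e^{-c/\tau^2}$, and outside $\mathcal E$ the remainders cost nothing. With independent summands, $Y_1+Y^+-Y^-$ is exactly $\mathcal N(\theta,\tau^2)$, and $E[N;\mathcal E^c]\le(1+6\varepsilon)/\tau^2$. Renaming $\varepsilon$ and decreasing $c$ completes the proof. □

We return to Simulated Annealing.

**Theorem 5.2.** Suppose that in step $k$, fresh i.i.d. observations of $f(j)-f(i)$ can be drawn. Let their noise distribution belong to $\mathcal G_\sigma$ with $\sigma$ known; it may depend on $i$, $j$ and $k$. The converters in ExactAnn can be chosen so that the following holds for every $S$, $f$, neighborhood structure and cooling schedule, with an absolute constant $c>0$.

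(i) The current solutions form a Markov chain with the undisturbed transition probabilities

$$P_{ij}(k)=\frac1{|S_i|}\cdot\frac1{1+\exp((f(j)-f(i))/c_k)}\qquad(j\in S_i,\ j\ne i).$$

(ii) If $c_k\le c\sigma$, there is an event $\mathcal E_k$ such that the number $N_k$ of observations in step $k$ satisfies

$$E[N_k;\mathcal E_k^c]\le0.43\,\frac{\sigma^2}{c_k^2},\qquad\Pr(\mathcal E_k)\le e^{-c\sigma^2/c_k^2}.$$

(iii) If the noise is known to be symmetric, one can take $\mathcal E_k=\emptyset$.

**Proof.** By (2), there are $A$ and $\varepsilon$ with $(1+\varepsilon)E\min\{\Lambda,A\}^{-2}\le0.43$. Apply Theorem 5.1 with $\tau=\min\{\Lambda,A\}c_k$, or with the largest permitted $\tau$ if that is smaller. Add independent normal noise to reach the variance $\Lambda^2c_k^2$. Then (1) gives (i), and Theorem 5.1 gives (ii). For (iii), use the converters of Remark 2. □

**Remark 4.** For logarithmic cooling, $c_k=a/\log(k+1)$, the bound in (ii) is $O(\log^2k)$. By the Borel–Cantelli lemma, almost surely only finitely many of the events $\mathcal E_k$ occur.

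**Remark 5.** The acceptance probabilities in (i) lie between one half and one times those of the Metropolis rule. Chains of this type are treated in the convergence theory of Tsitsiklis [24] and in the finite-time theory of Trouvé [23]. Because (i) is an identity of laws, every statement about the undisturbed chain holds for the noisy run, with the same constants.

## 6 Conclusion

When a sub-Gaussian bound on independent noise is known, normality of the observations can be produced exactly. Compared with normal noise of variance $\sigma^2$, the number of observations grows by a factor arbitrarily close to one. For asymmetric noise, this holds outside an exponentially unlikely event. Among closed solid classes of symmetric noise, a Gaussian tail bound of the kind assumed in [11] is precisely the condition under which conversion is possible.

These results concern the number of observations. The procedure of Lemma 3.1 averages over all permutations of the sample and is not computationally efficient as it stands. The accuracy from which the asymptotic bounds apply is also not explicit. Finding an efficient converter with the same leading constant remains open, as does conversion of dependent observations such as those from a steady-state simulation.
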